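\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lin}[1]{\langle #1\rangle}

\title{Accelerated Variance Reduction without Stalling:\\ Optimal Rates with $\cO(1)$ Snapshots,\\ or $\cO(\log\log n)$ from Sampled Data Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance reduced methods usually pay for their speed either with a table of $n$ gradients (SAGA) or with phases in which the iterate stands still (SVRG). The $k$-SVRG method of Raj and Stich trades one cost against the other. It stores $\tilde\cO(k)$ vectors, stalls for $\cO(n/k)$ gradient evaluations at a time, and has complexity $\cO((n+\kappa)\log\frac1\epsilon)$.

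We show that both costs can be dropped together, at the optimal accelerated rate. Six stored vectors and three component gradients per iteration suffice. If only the component just drawn at random may be accessed, as in SAGA, then $\cO(\log\log n)$ vectors and $\cO(n\log\log n)$ bits give complexity $\cO((n+\sqrt{n\kappa})\log\frac1\epsilon)$. On non-convex problems we improve the factor $n^{2/3}$ of $k$-SVRG to $\sqrt n$, with $\cO(1)$ and $\cO(\log^* n)$ vectors respectively.
\end{abstract}

\section{Introduction}
We consider the finite-sum problem
\begin{equation}
\min_{x\in\mathbb R^d} f(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
with $n\ge2$ components, each $L$-smooth. When $f$ is $\mu$-strongly convex, $\kappa=L/\mu$ is its condition number.

Stochastic gradient descent converges linearly on strongly convex sums once its variance is reduced with gradients taken at earlier points, called \emph{snapshots}. Keeping these gradients up to date costs memory or time. We measure the time cost by the longest \emph{stall}, that is, the largest number of component gradients evaluated between two updates of the iterate. This paper gives methods that have constant stalls, very little memory and the optimal rate (Table~\ref{tab}).

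\begin{table}[t]
\centering\small
\begin{tabular}{|l l l l c|}\hline
method & complexity & vectors & stall & sampled only\\ \hline\hline
SAGA \cite{saga} & $n+\kappa$ & $n$ & $1$ & yes\\
$k$-SVRG \cite{ksvrg} & $n+\kappa$ & $\tilde\cO(k)$ & $n/k$ & no\\
SVRG, $n\gg\kappa$ \cite{hannah} & $n/\log(n/\kappa)$ & $1$ & $n$ & no\\
Katyusha \cite{katyusha} & $n+\sqrt{n\kappa}$ & $1$ & $n$ & no\\
RGEM \cite{rgem} & $n+\sqrt{n\kappa}$ & $n$ & $1$ & yes\\
No Full Grad SVRG \cite{nfg} & $n\kappa$ & $1$ & $1$ & no\\ \hline
Pipe-V1 (this paper) & $n+\sqrt{n\kappa}$ & $\log\log n$ & $1$ & yes\\
Pipe-V2 (this paper) & $n/\log(1+\sqrt{n/\kappa})$ & $1$ & $1$ & no\\ \hline
\end{tabular}
\caption{Strongly convex problems, up to constants. Complexities are the coefficients of $\log\frac1\epsilon$. A method is \emph{sampled only} if it accesses $f_i$ only at the moment when $i$ is drawn in an i.i.d.\ uniform sequence. In addition to vectors, $k$-SVRG stores $n$ labels and Pipe-V1 stores $\cO(n\log\log n)$ bits.}
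\label{tab}
\end{table}

\subsection{SVRG, SAGA and $k$-SVRG}
\textbf{SVRG} \cite{svrg} keeps one snapshot and stops for a full pass whenever it is replaced. \textbf{SAGA} \cite{saga} never stops and uses only the sampled component, but it stores $n$ vectors.

\textbf{$k$-SVRG} \cite{ksvrg} moves about $n/k$ components at a time to a new shared snapshot. Its main theorem gives a contraction by $(1-\eta\mu)^{\ell}$ over each loop of $\ell=\lceil n/k\rceil$ steps, for $\eta\le1/(3(\mu n+2L))$. For non-convex $f$, it bounds the expected sum of squared gradient norms by $15Ln^{2/3}(f(x_0)-\inf f)$, with $k$ of order $n^{2/3}$. Neither rate is optimal, and constant stalls require about $n$ snapshots.

\subsection{Contributions}
We propose \emph{Pipe}, an accelerated method whose snapshot gradients are prepared in the background. Let $\lg x:=\max\{1,\log_2x\}$, let $\lg^{(k)}$ be its $k$-fold iterate, and let $\lg^*n$ be the least $k\ge1$ with $\lg^{(k)}n=1$.
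\begin{itemize}
\item \emph{Acceleration with outdated snapshots.} Theorem~\ref{thm:general} bounds the error at every iteration for a general refresh schedule. The schedule may depend on the sampled indices, and no initial full gradient is needed.
\item \emph{No trade-off between memory and stalling.} Pipe-V2 stores six vectors. Its complexity is $\cO(\sqrt{n\kappa}\log\frac1\epsilon)$ for $\kappa\ge n$, and $\cO(n\log\frac1\epsilon/\log\frac n\kappa)$ for $n\ge2\kappa$.
\item \emph{Few snapshots from sampled data alone.} For each $k\ge1$, Pipe-V1 stores $\cO(k)$ vectors and has complexity
\[
\cO\Big(\Big(n(\lg n)^{1/k}+\sqrt{n\kappa\lg^{(k)}n}\,\Big)\log\tfrac1\epsilon\Big).
\]
This is optimal for $k=\lceil\lg\lg n\rceil$, and already for $k=\lg^*n$ if $\kappa\ge n\lg^2n$. The optimal sampled-only methods that we know from the literature store $n$ vectors on general problems.
\item \emph{Non-convex problems.} The same schedules give the factor $\sqrt n$ in place of $n^{2/3}$.
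\end{itemize}
The rates themselves match known lower bounds. The improvement lies in the memory and stalls with which they are reached.

\paragraph{Outline.} Section~\ref{sec:idea} explains the approach, Section~\ref{sec:alg} defines the algorithm, and Section~\ref{sec:theory} states the results. Complete proofs are in the appendix.

\subsection{Related Work}
Later analyses of SVRG allow arbitrary or random loop lengths \cite{sebbouh,loopless}, but retain full passes. So do the accelerated methods from which our iteration is assembled. Cancelling variance by momentum towards the snapshot is the idea of Katyusha \cite{katyusha}. We use the two-point coupling of MiG \cite{mig}, the $z$-step of L-Katyusha \cite{loopless}, and a randomly selected snapshot as in ANITA \cite{anita}. Bounding the variance by past gradient increments follows \cite{driggs}. RGEM \cite{rgem} and SSNM \cite{ssnm} accelerate without recurring full passes, using tables of $n$ vectors.

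AVRG \cite{avrg} and No Full Grad SVRG \cite{nfg} accumulate the next reference gradient during a shuffled epoch. They are the closest predecessors of Pipe-V2, with complexities $\cO(n\kappa^2\log\frac1\epsilon)$ and $\cO(n\kappa\log\frac1\epsilon)$. The recent methods ZIVR \cite{zivr} and SILAGE \cite{silage} save memory by storing vectors per block, and work on whole blocks at a time.

For non-convex sums, SPIDER \cite{spider} and PAGE \cite{page} reach the factor $\sqrt n$ with full passes. ZeroSARAH \cite{zerosarah}, whose recursion we use, reaches it with $n$ stored gradients. Nested reference points appear in SNVRG \cite{snvrg}, where they serve to reduce batch sizes. The priority rule of Pipe-V1 is borrowed from rate-monotonic scheduling \cite{liu}.

\section{Pipe: An Approach without Stalling}\label{sec:idea}
As in \cite{ksvrg}, the gradient estimate is
\begin{equation}\label{eq:g}
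g_t=\nabla f_{i_t}(x_t)-\alpha_{i_t}+\bar\alpha,\qquad \bar\alpha=\frac1n\sum_i\alpha_i ,
\end{equation}
where $\alpha_i$ is the gradient of $f_i$ at some stored snapshot. Only $\bar\alpha$ is kept, and $\alpha_{i_t}$ is recomputed when needed.
\begin{description}
\item[With a sweep.] One extra read per iteration assembles the full gradient at the newest snapshot within $n$ iterations. Meanwhile, \eqref{eq:g} uses the previous snapshot. We have to show that acceleration survives this delay.
\item[With sampled data only.] Seeing every component takes about $n\ln n$ draws. Waiting that long between snapshots slows the method down. Creating a snapshot every $n$ draws, and keeping it while any component refers to it, takes about $\ln n$ vectors. We instead discard snapshots early. A component that has not been seen recently \emph{falls back} to a much older snapshot. Such components are exponentially rare, so the ages of the retained snapshots can grow very quickly.
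\end{description}

\subsection{Notation}
Epoch $m\ge0$ consists of the iterations $m\ell\le t<(m+1)\ell$ and starts with a new snapshot $w^m$. Let $\cF_m$ be the history up to that start, including $w^m$. A \emph{schedule} provides $\cF_m$-measurable labels $s_i^m\in\{-1,\dots,m\}$. Throughout epoch $m$, \eqref{eq:g} is used with
\[
\alpha_i=\alpha_i^m:=\nabla f_i(w^{s_i^m}).
\]
The symbol $\nabla f_i(w^{-1})$ stands for $0$ (\emph{cold start}) or for $\nabla f_i(x_0)$ (\emph{warm start}). Set $\sigma^2:=\frac1n\sum_i\norm{\nabla f_i(x_0)}^2$ in the first case and $\sigma^2:=0$ in the second.

A \emph{profile} of the schedule is a sequence $\pi_0=1,\pi_1,\pi_2,\dots$ such that
\begin{equation}\label{eq:profile}
\Pr(s_i^m<r\mid\cF_r)\le\pi_{m-r}\qquad\text{for all $i$ and all }0\le r\le m .
\end{equation}
The schedule enters the analysis only through its \emph{staleness}
\[
A(\Gamma):=\sum_{a\ge0}\sqrt{\pi_a\Gamma^a}\ \ge1,\qquad \Gamma\ge1 .
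\]

\section{The Algorithm}\label{sec:alg}
Algorithm~\ref{alg} is common to both variants. They differ in the epoch length and in the background work.

\begin{algorithm}[t]
\caption{Pipe}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{init} $z_0=w^0=x_0$, \ $\omega=1+\eta\mu$, \ $\Gamma=\omega^\ell$, \ $\tau=1-1/\Gamma$
\FOR{$m=0,1,\dots$}
\FOR{$t=m\ell,\dots,(m+1)\ell-1$}
\STATE $x_t\gets\tau z_t+(1-\tau)w^m$
\STATE draw $i_t\in[n]$ uniformly and form $g_t$ by \eqref{eq:g}
\STATE $z_{t+1}\gets(z_t+\eta\mu x_t-\eta g_t)/\omega$
\STATE $y_t\gets\tau z_{t+1}+(1-\tau)w^m$
\STATE perform one background step (V1 or V2)
\ENDFOR
\STATE $w^{m+1}\gets y_t$ for an independent random $t$ in epoch $m$, with probabilities proportional to $\omega^t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{V1 (sampled data only).} Fix an integer $k\ge1$. Let $D$ be the least power of two with $D\ge\max\{2,(\lg n)^{1/k}\}$, and put
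\begin{equation}\label{eq:periods}
\lambda=64\lceil\lg^{(k)}n\rceil,\quad \ell=\lambda n,\quad J=2k,\quad q_1=1,\quad q_{j+1}=\min\{2^{\lambda q_j/32},\,Dq_j\}.
\end{equation}
The \emph{periods} $q_j$ are powers of two with $q_{j+1}\ge2q_j$.

A \emph{table} consists of a snapshot $w^r$, a set $\Phi\subseteq[n]$, a parent table and one vector. It gives the label $r$ to each $i\in\Phi$, and the parent's label to every other $i$. The vector is the average of the $n$ gradients that correspond to these labels. A special \emph{base table} gives every $i$ the label $-1$.

Each level $j\in[J]$ has one \emph{open} table, which is being filled, and one \emph{current} table, which no longer changes. Initially all current tables are the base table. The rules are as follows.
\begin{enumerate}
\item At the start of epoch $m$, go through the levels $j$ with $q_j\mid m$, from the highest to the lowest. If $m>0$, the open table of level $j$ becomes its current table. Then open a new table with snapshot $w^m$ and $\Phi=\emptyset$. Its parent is the current table of level $j+1$, or the base table if $j=J$, and it copies the parent's vector. There is one exception: for $m>0$, level $J$ is skipped unless its open table has $\Phi=[n]$.
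\item During epoch $m$, the current table of level $1$ supplies the labels $s_i^m$ and the vector $\bar\alpha$.
\item The background step inserts $i_t$ into the \emph{lowest} open table that does not contain it, if there is one. It adds $\frac1n(\nabla f_{i_t}(w^r)-\nabla f_{i_t}(w^{r'}))$ to that table's vector. Here $w^r$ is the table's snapshot and $r'$ is the parent's label of $i_t$.
\end{enumerate}
Parents never change, so all vectors remain exact averages and $g_t$ is unbiased.

\paragraph{V2 (sweep).} Put $\ell=n$. The $j$-th background step of epoch $m$ adds $\frac1n\nabla f_j(w^m)$ to a sum that starts at zero. The result $\nabla f(w^m)$ serves as $\bar\alpha$ in the next epoch. Thus $s_i^m=m-1$, so we can take $\pi_a=0$ for $a\ge1$, and $A(\Gamma)=1$.

\paragraph{Memory Requirement.} V2 keeps six vectors between iterations: $z_t$, $w^{m-1}$, $w^m$, the future $w^{m+1}$, and two sums. By Lemma~\ref{lem:tables} below, V1 needs at most $8k+2$ tables besides the base table, each holding two vectors and $n$ bits. Both bounds hold on every run.

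\begin{remark}[Implementation]
The iteration that supplies $w^{m+1}$ can be drawn in advance, so only one $y_t$ is stored. Every iteration of V1 evaluates at most four gradients, all of $f_{i_t}$. Every iteration of V2 evaluates at most three component gradients.
\end{remark}

\section{Theoretical Analysis}\label{sec:theory}
\subsection{Strongly Convex Problems}
Here each $f_i$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex. (The proof in \cite{ksvrg} also uses convexity of the $f_i$.) Let $x^\star$ be the minimizer, and put
\[
f^\delta:=f-f(x^\star),\qquad C_0:=2f^\delta(x_0)+\frac{\sigma^2}{6L}.
\]

\paragraph{Convergence Results.} We first treat a general schedule and then the two variants.

\begin{theorem}\label{thm:general}
Run Algorithm~\ref{alg} with any schedule and a step size $\eta>0$ such that
\begin{equation}\label{eq:cond}
12\,\eta L\,A(\Gamma)^2\,\Gamma(\Gamma-1)\le1,\qquad\text{where }\Gamma=(1+\eta\mu)^\ell .
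\end{equation}
Then for all $t\ge0$ and $m\ge0$,
\begin{equation}\label{eq:rate}
\frac\mu2\,\E\norm{z_t-x^\star}^2\le(1+\eta\mu)^{-t}C_0,\qquad \E f^\delta(w^m)\le(1+\eta\mu)^{-m\ell}C_0 .
\end{equation}
\end{theorem}
\begin{proof}[Proof Sketch]
Lemma~\ref{lem:stale} bounds the error caused by old snapshots in terms of gradient differences between consecutive snapshots. The negative term in Lemma~\ref{lem:step} pays for these differences. Appendix~\ref{app:convex} has the details.
\end{proof}

\begin{theorem}\label{thm:main}
The bounds \eqref{eq:rate} hold
\begin{align*}
&\text{for Pipe-V1 if}\quad \eta\mu\le\frac1{5\ell+160Dn+17\sqrt{\ell\kappa}},\\
&\text{for Pipe-V2 if}\quad \eta\mu\le\frac1{2n}\ln\Big(1+\sqrt{\frac n{3\kappa}}\Big).
\end{align*}
With the largest such step sizes, $\frac\mu2\E\norm{z_t-x^\star}^2\le\epsilon$ after $\cO(N\log\frac{C_0}\epsilon)$ component gradients, for any $\epsilon\le C_0/2$, where
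\[
N=n(\lg n)^{1/k}+\sqrt{n\kappa\lg^{(k)}n}\quad\text{(V1)},\qquad
N=\frac n{\ln(1+\sqrt{n/\kappa})}\quad\text{(V2)} .
\]
The hidden constants are absolute. For $k=\lceil\lg\lg n\rceil$, V1 has $N=\cO(n+\sqrt{n\kappa})$.
\end{theorem}

\begin{remark}[Relation to $k$-SVRG]
In both methods the rate per iteration is about $\eta\mu$. For $\kappa\ge n$, Pipe-V2 admits a step size larger by a factor of order $\sqrt{\kappa/n}$. For $n\gg\kappa$ the factor is of order $\log(n/\kappa)$.
\end{remark}

\begin{remark}[Optimality]
For $\kappa>161n$ and small enough $\epsilon$, every randomized method needs $\Omega(\sqrt{n\kappa}\log\frac1\epsilon)$ queries in high dimension \cite[Theorem~8]{ws}. For $n\gg\kappa$, the rate of V2 matches the lower bound for oblivious methods in \cite{hannah}. Sampled-only methods cannot gain this logarithm. To see this, take $f_1=\frac\mu2(x\pm1)^2$ and $f_i=\frac\mu2x^2$ for $i>1$. The sign is still unknown after $t$ draws with probability $(1-1/n)^t$. For one of the signs, the expected squared error is therefore at least $(1-1/n)^t/n^2$.
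\end{remark}

At $\kappa=n$, Pipe-V1 is optimal because it combines $\ell=\cO(n)$ with bounded staleness at a constant $\Gamma>1$. This combination requires order $\log\log n$ snapshots.

\begin{proposition}\label{prop:lower}
Fix $c>0$ and $C\ge1$. Consider a schedule with $\ell\le Cn$ and $A(1+c)\le C$. Suppose that $s_i^m=r\ge0$ only if $i$ was drawn in one of the epochs $r,\dots,m-1$, and that each epoch uses at most $K$ distinct labels. Then $K=\Omega(\log\log n)$ as $n\to\infty$, with a constant depending only on $c$ and $C$.
\end{proposition}
This is a statement about schedules, not a memory lower bound for arbitrary algorithms.

We now state the three lemmas behind the theorems. Define
\begin{gather*}
Q(x,y):=\frac1n\sum_i\norm{\nabla f_i(x)-\nabla f_i(y)}^2,\qquad V_t:=\E\norm{g_t-\nabla f(x_t)}^2,\\
G^m:=\frac1n\sum_i\E\norm{\nabla f_i(w^m)-\alpha_i^m}^2,\qquad R^0:=\sigma^2,\qquad R^r:=\E Q(w^r,w^{r-1})\quad(r\ge1).
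\end{gather*}
The first lemma needs no convexity and holds however the snapshots are produced.

\begin{lemma}\label{lem:stale}
For all $M\ge0$ and $\Gamma\ge1$ with $A(\Gamma)<\infty$,
\[
\sum_{m=0}^M\Gamma^mG^m\le A(\Gamma)^2\sum_{r=0}^M\Gamma^rR^r .
\]
\end{lemma}

\begin{lemma}\label{lem:step}
Let $\eta L\tau\le\frac14$ and let $t$ lie in epoch $m$. Put $Z_t:=\frac1{2\eta}\E\norm{z_t-x^\star}^2$ and $P_t:=\E[Q(x_t,w^m)+L^2\norm{y_t-x_t}^2]$. Then
\[
\frac1\tau\E f^\delta(y_t)+\omega Z_{t+1}\le\frac{1-\tau}\tau\Big(\E f^\delta(w^m)-\frac{P_t}{2L}\Big)+Z_t+\eta V_t .
\]
\end{lemma}

\begin{lemma}\label{lem:tables}
Schedule V1 needs at most $8k+2$ tables besides the base table. It has a profile with $A(e^u)\le4$ whenever $0\le u\le\min\{\frac15,\frac\lambda{160D}\}$.
\end{lemma}

\subsection{Non-convex Problems}
Now assume only that the $f_i$ are $L$-smooth and that $f$ is bounded below. We keep the schedule and the estimate \eqref{eq:g}. As in the non-convex theorem of \cite{ksvrg}, we use a warm start. Starting from $v_0=\nabla f(x_0)$, the iteration is
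\begin{equation}\label{eq:nc}
\begin{split}
x_{t+1}&=x_t-\eta v_t,\qquad w^m=x_{m\ell},\\
v_{t+1}&=\Big(1-\frac1\ell\Big)v_t+\frac1\ell g_t+\nabla f_{i_t}(x_{t+1})-\nabla f_{i_t}(x_t).
\end{split}
\end{equation}
It takes one more gradient of $f_{i_t}$ per iteration than Algorithm~\ref{alg}.

\begin{theorem}\label{thm:nc}
Let $A(1)\le A<\infty$ and $\eta=1/(4AL\sqrt\ell)$. Then for every $T\ge1$, iteration \eqref{eq:nc} satisfies
\[
\sum_{t<T}\E\norm{\nabla f(x_t)}^2\le8AL\sqrt\ell\,\big(f(x_0)-\inf f\big).
\]
The factor $8A\sqrt\ell$ can be taken as $8\sqrt n$ for V2 and as $256\sqrt{n\lceil\lg^{(k)}n\rceil}$ for V1.
\end{theorem}

\begin{remark}[Number of snapshots]
The bound $15Ln^{2/3}$ of $k$-SVRG uses about $n^{2/3}$ snapshots. Here two snapshots give $8L\sqrt n$. With sampled data only, $\cO(\lg^*n)$ vectors give $256L\sqrt n$. The proof uses smoothness only through $Q(x,y)\le L^2\norm{x-y}^2$, and under this assumption the order $\sqrt n$ is optimal \cite{spider,page}.
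\end{remark}

\section{Conclusion}
The trade-off between memory and stalling in $k$-SVRG can be removed, and the rate can be made optimal at the same time. When only sampled data are accessible, a hierarchy of $\cO(\log\log n)$ snapshots replaces the table of $n$ gradients. The constants of V1 are large and have not been optimized, and we report no experiments. It remains open whether some sampled-only method of a different form attains the optimal rate with $\cO(1)$ vectors.

\appendix
\section{Standard Inequalities}
Smoothness gives $Q(x,y)\le L^2\norm{x-y}^2$. For convex components, \cite[Theorem~2.1.5]{nesterov} gives
\begin{equation}\label{eq:coco}
f(x)+\lin{\nabla f(x),w-x}\le f(w)-\frac{Q(x,w)}{2L}.
\end{equation}
A variance is at most the second moment. Hence, for $t$ in epoch $m$,
\begin{equation}\label{eq:var}
V_t\le\frac1n\sum_i\E\norm{\nabla f_i(x_t)-\alpha_i^m}^2\le2\E Q(x_t,w^m)+2G^m .
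\end{equation}
All expectations are finite, because there are finitely many histories of any given length.

\section{Proofs for the Schedules}
\begin{proof}[Proof of Lemma~\ref{lem:stale}]
Let $d_i^r=\nabla f_i(w^r)-\nabla f_i(w^{r-1})$. Telescoping gives
\[
\nabla f_i(w^m)-\alpha_i^m=\sum_{r=0}^m\mathbf 1\{s_i^m<r\}\,d_i^r .
\]
The vector $d_i^r$ is $\cF_r$-measurable. By \eqref{eq:profile}, $\E[\mathbf 1\{s_i^m<r\}\norm{d_i^r}^2]\le\pi_{m-r}\E\norm{d_i^r}^2$. The triangle inequality for the norm $(\frac1n\sum_i\E\norm{\cdot}^2)^{1/2}$ now yields
\[
\sqrt{\Gamma^mG^m}\le\sum_{r=0}^m\sqrt{\pi_{m-r}\Gamma^{m-r}}\,\sqrt{\Gamma^rR^r}.
\]
The claim follows from the convolution inequality $\norm{a*b}_2\le\norm a_1\norm b_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tables}]
Time is measured in epochs.

\emph{Step 1: the top period.} The sequence $b_j=\lambda q_j/64$ is increasing, and $b_1\ge\lg^{(k)}n$. By \eqref{eq:periods}, each of its $2k-1$ steps satisfies $b_{j+1}\ge2^{b_j}$ or $b_{j+1}=Db_j$. At least $k$ steps are of the same kind. Since $2^{\lg x}\ge x$ and $D^k\ge\lg n$, either case gives $b_J\ge\lg n$. In particular,
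\begin{equation}\label{eq:top}
\lambda q_J\ge8\ln n .
\end{equation}

\emph{Step 2: ages and memory.} Let $j+1<J$, and consider a table of level $j$ opened at time $r$. Its parent was opened at $r'=q_{j+1}(\lfloor r/q_{j+1}\rfloor-1)$, or is the base table if $r'<0$. Since $q_j$ divides $r$ and $q_{j+1}$, we have $r-r'\le2q_{j+1}-q_j$. Using $2q_j\le q_{j+1}$,
\begin{equation}\label{eq:age}
r\ge m-3q_j\quad\Longrightarrow\quad r'\ge m-3q_{j+1}.
\end{equation}
In epoch $m$, only the open tables, the current tables and their ancestors have to be kept. Apart from the base table, open and current tables of level $j<J$ were opened at time $m-2q_j$ or later. By \eqref{eq:age} and induction on $j$, every kept table of such a level was opened at a multiple of $q_j$ in $[m-3q_j,m]$. There are at most four of these. Level $J$ needs its open table, its current table and at most four parents. The total is at most $4(J-1)+6=8k+2$.

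\emph{Step 3: missing a table.} Consider a window $[hq_j,(h+1)q_j)$ with $h\ge0$ an integer. One table of level $j$ is open throughout it. The number of lower-level tables open during the window is $\sum_{j'<j}q_j/q_{j'}\le2q_j$, and each absorbs at most one draw of a given index $i$. So if $i$ is drawn more than $2q_j$ times, it belongs to the level-$j$ table at the end of the window. The number $X$ of these draws is binomial with parameters $\lambda nq_j$ and $1/n$. Therefore
\begin{equation}\label{eq:miss}
\Pr(X\le2q_j)\le4^{q_j}\,\E2^{-X}\le4^{q_j}e^{-\lambda q_j/2}\le e^{-\lambda q_j/4}.
\end{equation}

\emph{Step 4: the profile.} Fix $0\le r\le m$ and let $a=m-r$. Let $T_1$ be the current table of level $1$ in epoch $m$, and let $T_{j+1}$ be the parent of $T_j$.

Suppose that $a\ge3q_j$ for some $j<J$. The table $T_1$ was opened at time $m-1$. By \eqref{eq:age}, the tables $T_1,\dots,T_j$ were all opened at time $r$ or later. Thus $s_i^m<r$ implies that $i$ is missing from $T_j$. The draws in the window of $T_j$ are independent of $\cF_r$, so \eqref{eq:miss} gives
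\begin{equation}\label{eq:mid}
\Pr(s_i^m<r\mid\cF_r)\le e^{-\lambda q_j/4}\qquad(a\ge3q_j,\ j<J).
\end{equation}

Now suppose that $a\ge10q_J$. Call a window of level $J$ \emph{good} if every index is drawn more than $2q_J$ times in it. These events are independent. By \eqref{eq:top} and \eqref{eq:miss}, each fails with probability at most $ne^{-\lambda q_J/4}\le\beta:=e^{-\lambda q_J/8}$. At the end of a good window, the open top table is full, so it becomes current and a new one is opened.

The table $T_{J-1}$ was opened no earlier than $m-3q_{J-1}\ge m-2q_J$. If $[r,m-2q_J)$ contains two good windows, then $T_J$ is full and was opened no earlier than the end of the first one. In that case $s_i^m\ge r$. The interval contains at least $b=\lfloor a/q_J\rfloor-3$ complete windows, all independent of $\cF_r$, and $b-1\ge a/(2q_J)$. Since $2\beta\le e^{-\lambda q_J/16}$,
\begin{equation}\label{eq:tail}
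\Pr(s_i^m<r\mid\cF_r)\le b\beta^{b-1}\le(2\beta)^{b-1}\le e^{-\lambda a/32}\qquad(a\ge10q_J).
\end{equation}
Let $\pi_a$ be the least of $1$ and the applicable bounds in \eqref{eq:mid} and \eqref{eq:tail}.

\emph{Step 5: summation.} The terms $a\le2$ contribute at most $3e^{1/5}<3.7$ to $A(e^u)$. The ranges $3q_j\le a<10q_{j+1}$, for $j<J$, cover $3\le a<10q_J$. By \eqref{eq:periods} and the assumption on $u$, we have $q_{j+1}\le e^{\lambda q_j/32}$ and $5uq_{j+1}\le\lambda q_j/32$. The $j$-th range thus contributes at most
\[
10q_{j+1}\,e^{5uq_{j+1}}\,e^{-\lambda q_j/8}\le10e^{-\lambda q_j/16}\le10e^{-4q_j}.
\]
The $q_j$ are distinct positive integers, so these bounds sum to less than $0.2$. The remaining terms sum to at most $\sum_{a\ge20}e^{a/10-a}<0.1$. Hence $A(e^u)\le4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Choose an integer $B\ge2$, depending only on $c$ and $C$, so large that
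\begin{equation}\label{eq:B}
\sum_{j\ge0}C^2\exp\big(-(B\ln(1+c)-2C)B^j\big)<\tfrac14 .
\end{equation}
We show that $4CB^K>\ln n$ for large $n$. Suppose not, and take $m=B^{K+1}$.

For $0\le j\le K$, let $U_j$ count the indices not drawn in the $B^j$ epochs before epoch $m$. Its mean is $np_j$, where $p_j=(1-1/n)^{B^j\ell}\ge e^{-2CB^j}\ge n^{-1/2}$. Its indicator summands are pairwise negatively correlated, so its variance is at most its mean. By Chebyshev's inequality, $U_j\ge np_j/2$ for all $j$ with probability at least $1-4(K+1)/\sqrt n$. This is at least $\frac12$ for large $n$.

The ages $m-s_i^m$ take at most $K$ values. Hence one of the $K+1$ intervals $(B^j,B^{j+1}]$ contains no age. For this $j$, every index counted by $U_j$ has age above $B^j$, and therefore above $B^{j+1}$. So with probability at least $\frac12$,
\[
\sum_{j=0}^K\frac{\#\{i:s_i^m<m-B^{j+1}\}}{np_j}\ge\frac12 .
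\]
Taking expectations and using \eqref{eq:profile} gives $\sum_{j\le K}\pi_{B^{j+1}}/p_j\ge\frac14$. But $A(1+c)\le C$ implies $\pi_a\le C^2(1+c)^{-a}$, which contradicts \eqref{eq:B}.
\end{proof}

\section{Proofs for Convex Problems}\label{app:convex}
\begin{proof}[Proof of Lemma~\ref{lem:step}]
Drop the indices, and write $z^+=z_{t+1}$ and $\Delta=z^+-z$. Then
\[
y-x=\tau\Delta=(1-\tau)(w-x)+\tau(x^\star-x)+\tau(z^+-x^\star).
\]
Insert this in $f(y)\le f(x)+\lin{\nabla f(x),y-x}+\frac L2\norm{y-x}^2$. Apply \eqref{eq:coco} to the first part and strong convexity to the second. After division by $\tau$,
\begin{equation}\label{eq:s1}
\frac{f^\delta(y)}\tau\le\frac{1-\tau}\tau\Big(f^\delta(w)-\frac{Q(x,w)}{2L}\Big)-\frac\mu2\norm{x-x^\star}^2+\lin{\nabla f(x),z^+-x^\star}+\frac{L\tau}2\norm\Delta^2 .
\end{equation}
The point $z^+$ minimizes $v\mapsto\lin{g,v}+\frac\mu2\norm{v-x}^2+\frac1{2\eta}\norm{v-z}^2$, which is $\frac\omega\eta$-strongly convex. Comparing its values at $z^+$ and $x^\star$ gives
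\begin{equation}\label{eq:s2}
\lin{g,z^+-x^\star}\le\frac\mu2\norm{x-x^\star}^2+\frac{\norm{z-x^\star}^2-\omega\norm{z^+-x^\star}^2-\norm\Delta^2}{2\eta}.
\end{equation}
Since $g$ is conditionally unbiased,
\begin{equation}\label{eq:s3}
\E\lin{\nabla f(x)-g,z^+-x^\star}=\E\lin{\nabla f(x)-g,\Delta}\le\eta V_t+\frac{\E\norm\Delta^2}{4\eta}.
\end{equation}
Combine \eqref{eq:s1}--\eqref{eq:s3} in expectation. The coefficient of $\E\norm\Delta^2$ is $\frac{L\tau}2-\frac1{4\eta}\le-\frac{L\tau}2$. Finally, $\frac{L\tau}2\norm\Delta^2\ge\frac{1-\tau}\tau\cdot\frac{L^2\norm{y-x}^2}{2L}$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix $T\ge0$ and put
\[
M=\lfloor T/\ell\rfloor,\qquad A=A(\Gamma),\qquad S=\sum_{t<\ell}\omega^t=\frac{\Gamma-1}{\eta\mu},\qquad \mathcal P=\sum_{t<T}\omega^tP_t .
\]
We have $\frac{1-\tau}\tau=\frac1{\Gamma-1}$ and $\frac1\tau=\frac\Gamma{\Gamma-1}$. By \eqref{eq:cond}, $\eta L\tau\le\eta L(\Gamma-1)\le\frac1{12}$, so Lemma~\ref{lem:step} applies.

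\emph{Variance.} For $t$ in epoch $m$, we have $\E Q(y_t,w^m)\le2\E Q(y_t,x_t)+2\E Q(x_t,w^m)\le2P_t$. The point $y_t$ is selected as $w^{m+1}$ with probability $\omega^t/(S\Gamma^m)$. Therefore
\[
S\Gamma^{m+1}R^{m+1}\le2\Gamma\sum_{t\text{ in epoch }m}\omega^tP_t .
\]
Use this for $m<M$, together with \eqref{eq:var} and Lemma~\ref{lem:stale}:
\[
\sum_{t<T}\omega^tV_t\le2\mathcal P+2S\sum_{m\le M}\Gamma^mG^m\le2\mathcal P+2A^2(S\sigma^2+2\Gamma\mathcal P)\le6\Gamma A^2\mathcal P+2A^2S\sigma^2 .
\]
By \eqref{eq:cond}, it follows that
\begin{equation}\label{eq:absorb}
\eta\sum_{t<T}\omega^tV_t-\frac{\mathcal P}{2L(\Gamma-1)}\le2\eta A^2S\sigma^2\le\frac{\sigma^2}{6L\eta\mu}.
\end{equation}

\emph{Telescoping.} Multiply Lemma~\ref{lem:step} by $\omega^t$ and sum over $t<T$. Let $W_m=\Gamma^m\E f^\delta(w^m)/(\eta\mu)$. The function values of a complete epoch $m$ contribute $W_{m+1}$ on the left and $W_m$ on the right. If the last epoch is incomplete, it contributes a nonnegative amount on the left and at most $W_M$ on the right. With \eqref{eq:absorb}, we obtain
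\[
\omega^TZ_T+\mathbf 1\{T=M\ell\}\,W_M\le Z_0+W_0+\frac{\sigma^2}{6L\eta\mu}.
\]
Multiply by $\eta\mu$ and use $\frac\mu2\norm{x_0-x^\star}^2\le f^\delta(x_0)$. The right side is then at most $C_0$, which proves both bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $u=\eta\mu\ell$. Then $\Gamma\le e^u$, $\Gamma-1\le ue^u$ and $\eta L=u\kappa/\ell$. So \eqref{eq:cond} follows from
\begin{equation}\label{eq:suff}
12A(e^u)^2\,\frac\kappa\ell\,(ue^u)^2\le1 .
\end{equation}
For V1, the step size gives $u\le\min\{\frac15,\frac\lambda{160D}\}$ and $u^2\le\ell/(289\kappa)$. By Lemma~\ref{lem:tables}, the left side of \eqref{eq:suff} is at most $192e^{2/5}/289<1$. For V2 we have $A=1$ and $\ell=n$, and \eqref{eq:suff} holds because
\[
ue^u\le e^u\sinh u=\tfrac12(e^{2u}-1)\le\sqrt{n/(12\kappa)} .
\]

In both cases $\eta\mu\le1$, so $\cO(\frac1{\eta\mu}\log\frac{C_0}\epsilon)$ iterations suffice. This gives the stated $N$ for V2. For V1, use $D\le2(\lg n)^{1/k}$ and
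\[
\lg^{(k)}n\le\max\{4,(\lg n)^{1/k}\}.
\]
To check the last inequality, suppose $x=\lg^{(k)}n\ge4$. Applying $2^y\ge y^2$, valid for $y\ge4$, a total of $k-1$ times gives $\lg n\ge x^{2^{k-1}}\ge x^k$. Finally, $k=\lceil\lg\lg n\rceil$ gives $(\lg n)^{1/k}\le2$ and hence $\lg^{(k)}n\le4$.
\end{proof}

\section{Proofs for Non-Convex Problems}
\begin{proof}[Proof of Theorem~\ref{thm:nc}]
Let $e_t=v_t-\nabla f(x_t)$, $X=\sum_{t<T}\E\norm{x_{t+1}-x_t}^2$ and $M=\lfloor T/\ell\rfloor$. Cauchy--Schwarz within each epoch, together with $R^0=0$, gives
\[
\sum_{t<T}\E Q(x_t,w^{\lfloor t/\ell\rfloor})\le L^2\ell^2X,\qquad\sum_{r\le M}R^r\le L^2\ell X .
\]
By \eqref{eq:var} and Lemma~\ref{lem:stale} with $\Gamma=1$, we get $\sum_{t<T}V_t\le2(1+A^2)L^2\ell^2X\le4A^2L^2\ell^2X$.

From \eqref{eq:nc},
\[
e_{t+1}=\Big(1-\frac1\ell\Big)e_t+\frac{g_t-\nabla f(x_t)}\ell+\Big[\nabla f_{i_t}(x_{t+1})-\nabla f_{i_t}(x_t)-\nabla f(x_{t+1})+\nabla f(x_t)\Big].
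\]
The point $x_{t+1}$ is determined before $i_t$ is drawn, so the last two terms have conditional mean zero. Hence
\[
\E\norm{e_{t+1}}^2\le\Big(1-\frac1\ell\Big)\E\norm{e_t}^2+\frac{2V_t}{\ell^2}+2L^2\E\norm{x_{t+1}-x_t}^2 .
\]
Summing and using $e_0=0$ gives $\sum_{t<T}\E\norm{e_t}^2\le10A^2L^2\ell X$.

Smoothness and the identity $2\lin{\nabla f(x_t),v_t}=\norm{\nabla f(x_t)}^2+\norm{v_t}^2-\norm{e_t}^2$ imply
\[
\norm{\nabla f(x_t)}^2\le\frac2\eta\big(f(x_t)-f(x_{t+1})\big)+\norm{e_t}^2-\Big(\frac1{\eta^2}-\frac L\eta\Big)\norm{x_{t+1}-x_t}^2 .
\]
For our step size, $\eta^{-2}-L/\eta\ge12A^2L^2\ell$. After summing in expectation, the last two terms have a nonpositive total, and the bound follows. The stated factors come from $A=1$, $\ell=n$ for V2, and from Lemma~\ref{lem:tables} with $u=0$ for V1.
\end{proof}

\end{document}
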